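# Beyond Bid Pressure Plus Ask Pressure: An $s^{6/7}$ Minimax Rate for Jump Pressure in a Poisson Order Book

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jump Spike Pressure Index (JSPI) of Chauhan and Xu adds a bid statistic to an ask statistic, and its error bound is linear in the number $s$ of jumps. We study how well the signed sum of the jumps can be estimated without a separation condition. The price is a standard Brownian motion with at most $s$ jumps, placed away from the ends of the window. Asks and bids are Poisson points of intensity $n$ above and below it. Suppose the absolute jump sizes total at most $sn^{-1/3}$ and $\log^2 n\le s\le n^{7/18-\epsilon}$. We prove that the minimax error has exact order $n^{-1/3}s^{6/7}\log^{2/7}n$. In contrast, every sum of a bid statistic and an ask statistic has worst-case error at least of order $\min\{n^{-1/3}s,1\}$. If $s\ge\log^3n$, the minimax rate persists, up to a factor $\log^{1/7}n$, for jumps of total size up to $n^{2/3}$.

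## 1 Introduction

Chauhan & Xu calibrate a fixed order book predictor by tilting its output with the statistic $\mathrm{JSPI}=P^{\rm bid}+P^{\rm ask}$. Each summand is a sum of thresholded residuals from one side of the book. Their Theorem 2 bounds the distance to a residual oracle by $O_p(se_n)$, where $e_n$ is a local estimation error, assuming that every jump is separated from the noise. Their Remark 4 points out that this does not cover the structural oracle, the sum of the true jumps. We take the structural oracle as the target, drop separation, and ask whether the factor $s$ can be improved.

Earlier results suggest that it cannot. For an $s$-sparse vector in $\mathbb R^d$ with standard Gaussian noise, the minimax error for the sum has order $s\sqrt{\log(1+d/s^2)}$ (Cai & Low, 2004; Collier et al., 2017). For order books, Bibinger et al. (2016) introduced a model in which asks lie above the efficient price and bids lie below it. In its regression version, Bibinger et al. (2026) estimate one jump at rate $n^{-1/3}$, up to a logarithm, and detect jumps of size $n^{-\beta}$ for $\beta<1/3$. One therefore expects an error of about $n^{-1/3}s$.

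We work in the Poisson version of that model, with unit volatility, both sides observed, and no jumps near the ends of the window. Theorem 1 confirms the expected barrier for every *additive* statistic $T_1(\text{asks})+T_2(\text{bids})$. No change of baseline, scale or threshold in JSPI can remove it.

Statistics that compare the two sides do better. A jump much smaller than $n^{-1/3}$ occasionally leaves an ask followed almost at once by a higher bid. Counting such pairs gives error $n^{-1/3}s^{6/7}\log^{2/7}n$ when the total jump size is at most $sn^{-1/3}$ and $\log^2n\le s\le n^{7/18-\epsilon}$. Theorem 2 shows that this is optimal, including the logarithm. The exponent $6/7$ arises because larger jumps produce the same pairs and mask the small jumps. Theorem 3 treats large jumps, with a gap of $\log^{1/7}n$ between the bounds. To our knowledge, these rates and the additive barrier are new.

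Our target and noise assumptions differ from those of Chauhan and Xu's Theorem 2, and we do not contradict that theorem.

## 2 Problem Setup

### 2.1 Notation and Observation Model

Start from a standard Brownian motion with jumps on $[0,1]$, and quotes of integer intensity $n$. Multiply time by $N=n^{2/3}$ and prices by $n^{1/3}$. **We use these units from now on; multiply an error by $n^{-1/3}$ to return to the original units.** Write $L=\log n$. The price is

$$X_t=W_t+J_t,\qquad J_t=\sum_j\theta_j\mathbf 1\{t_j\le t\},\qquad 0\le t\le N,$$

where $W$ is a standard Brownian motion. Let $\Pi$ be an independent Poisson process of unit intensity on $[0,N]\times\mathbb R$. For a path $x$, put

$$\mathcal A(x)=\{(t,y)\in\Pi:y>x_t\},\qquad \mathcal B(x)=\{(t,y)\in\Pi:y\le x_t\}.$$

We observe the asks $\mathcal A(X)$ and the bids $\mathcal B(X)$.

For real $s,v\in[1,n]$, let $\mathcal J(s,v)$ be the set of deterministic $J$ with at most $s$ jumps, all in $[L,N-L]$, and with $\sum_j|\theta_j|\le v$. Jumps may be arbitrarily small and arbitrarily close together.

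Throughout, $\epsilon\in(0,1/3)$ is fixed and $n$ is sufficiently large. Constants $c,C$, and those implicit in $\asymp$, depend at most on $\epsilon$ unless stated otherwise.

### 2.2 Estimation Target and Fixed Predictor

The *jump pressure* is $\Theta=\sum_j\theta_j$. Its minimax risk is

$$\mathcal R(s,v)=\inf_T\sup_{J\in\mathcal J(s,v)}\mathbb E_J|T-\Theta|.$$

Define $\mathcal R^{\rm add}(s,v)$ by restricting the infimum to $T=T_1(\mathcal A)+T_2(\mathcal B)$, with $T_1,T_2$ arbitrary measurable functions. JSPI has this form whenever its tuning is fixed in advance and each price channel is built from its own side, for example from the best quotes in each sampling bin.

A base predictor is a probability vector $p$ on $\{-1,0,+1\}$ computed from the quotes. Its tilt by $a\in\mathbb R$ is $p_a(c)\propto p(c)e^{ac}$. The oracle forecast at strength $\eta>0$ is $p_{\eta\Theta}$.

## 3 Proposed Estimation Method: Crossing Pressure

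Fix $\delta\in[1/n,1]$ and put $\tau=\delta^2/(400L)$.

**Step 1: Crossings.** Consider quotes $(t,y)$ and $(u,z)$ with $0<u-t\le\tau$. They form an *up-crossing* if the first is an ask, the second is a bid, and $\delta<z-y\le2\delta$. They form a *down-crossing* if the first is a bid, the second is an ask, and $\delta<y-z\le2\delta$.

**Step 2: Signed aggregation.** For quotes of intensity $\nu\in\{1,\frac12\}$ and a weight $w(t,y)\in[0,1]$, evaluated at the first quote of each pair, set

$$\widehat\Theta_w=\frac{2}{\nu^2\tau^2\delta}\Big(\sum_{\text{up-crossings}}w(t,y)-\sum_{\text{down-crossings}}w(t,y)\Big).$$

For $v\le s$ we use all quotes, take $w\equiv1$, and stop here. The remaining steps control the variance caused by large jumps.

**Step 3: A tube around the price.** Split $\Pi$ into $\Pi_1$ and $\Pi_2$ by fair coin flips. On each interval $[i,i+1)$, $0\le i<\lfloor N\rfloor$, let $\mathcal G_m$ be the set of right-continuous step functions with integer values in $[-2n,2n]$ and at most $m$ breakpoints, all in $n^{-4}\mathbb Z$.

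Say that $g$ *fits* if, on that interval, all $\Pi_1$-asks satisfy $y>g(t)-L$ and all $\Pi_1$-bids satisfy $y\le g(t)+L$. Let the pilot $\widetilde X$ be a fitting function with the least $m$, breaking ties in a fixed order. Take $\widetilde X=0$ if none fits.

Let $M=50L$. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $[-M,M]$ and $1$ outside $[-2M,2M]$, with $|\phi'|,|\phi''|\le1$. For $2\le k<\lfloor N\rfloor$, put $\psi_k(t)=(1-|t-k|)_+$ and $c_k=\widetilde X_{k-2}$. Define

$$w(t,y)=\sum_k\psi_k(t)\big(1-\phi(y-c_k)\big).$$

**Step 4: Correction outside the tube.** With $\Psi(x)=\int_0^x\phi$, set

$$f(t,y)=-\sum_k\Big[\psi_k'(t)\Psi(y-c_k)+\tfrac12\psi_k(t)\phi'(y-c_k)\Big],$$

$$\widehat I=\int f(t,\widetilde X_t)\,dt+2\sum_{(t,y)\in\Pi_2}\partial_yf(t,y)\Big(\mathbf 1\{(t,y)\text{ is a bid}\}-\mathbf 1\{y\le\widetilde X_t\}\Big).$$

The estimator is $\widehat\Theta_w+\widehat I$, with $\widehat\Theta_w$ computed from $\Pi_2$.

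Correcting a pilot with a second sample is a classical device for boundary functionals (Korostelev & Tsybakov, 1993). Our analysis of the pilot is the Occam argument of Blumer et al. (1987).

## 4 Theoretical Results

We first treat additive statistics, then arbitrary statistics, and finally calibrated forecasts. The proofs are in Appendix A.

### 4.1 The limit of additive statistics

**Theorem 1 (Additive barrier).** *Let $s,v\in[L,n]$. Then*

$$\mathcal R^{\rm add}(s,v)\ge c\min\{s,v,n^{1/3}\}.$$

*If also $\min\{v,sL^{2/3}\}\le n^{1/3-\epsilon}$, then*

$$\mathcal R^{\rm add}(s,v)\asymp\min\{v,sL^{2/3}\},$$

*and this order is attained using asks alone.*

In the second regime, adding a bid statistic to the best ask statistic gains at most a constant factor.

### 4.2 The minimax rate

**Theorem 2 (Exact rate).** *Let $L^2\le v\le s\le n$, and suppose that*

$$r_*:=\min\big\{v,\ (s^5vL^2)^{1/7}\big\}\le n^{1/3-\epsilon}.$$

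*Then $\mathcal R(s,v)\asymp r_*$. Moreover, every rule for guessing the sign of $\Theta$ errs with probability at least $1/3$ at some $J\in\mathcal J(s,v)$ with $|\Theta|\ge cr_*$.*

**Theorem 3 (Large jumps).** *Let $L^3\le s\le n^{7/18-\epsilon}$ and $s\le v\le n$. Then*

$$c\,s^{6/7}L^{2/7}\le\mathcal R(s,v)\le C\,s^{6/7}L^{3/7}.$$

**Remark 1 (Consistency).** Let $n^{1/3}\le s\le n^{7/18-\epsilon}$ and $s\le v\le n$. In the original units, the minimax error tends to zero polynomially. The worst-case error of every additive statistic stays bounded away from zero.

### 4.3 Prediction error under tilting

**Corollary 1 (Optimal calibration error).** *Assume the conditions of Theorem 2, and that $p(\pm1)\ge\rho_0>0$. Uniformly in $\eta>0$, with constants depending also on $\rho_0$,*

$$\inf_{\widehat p}\sup_{J\in\mathcal J(s,v)}\mathbb E_J\,d_{\rm TV}(\widehat p,p_{\eta\Theta})\asymp\min\{1,\eta r_*\}.$$

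## 5 Conclusion and Future Directions

In this model, the linear dependence on $s$ comes from summarizing the two sides separately. Comparing them lowers the exponent to $6/7$, and in the stated ranges no method lowers it further. We have not closed the factor $L^{1/7}$ in Theorem 3. The gain relies on quotes arriving arbitrarily close to the efficient price, and we make no empirical claim. Tick sizes, unknown spreads and stochastic volatility remain to be studied.

## References

M. Bibinger, N. Hautsch, and A. Ristig. Jump detection in high-frequency order prices. *Journal of Econometrics*, 253:106133, 2026.

M. Bibinger, M. Jirak, and M. Reiß. Volatility estimation under one-sided errors with applications to limit order books. *Annals of Applied Probability*, 26(5):2754–2790, 2016.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

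T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 2004.

J. Chauhan and F. Xu. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 2017.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Detailed Theoretical Results

The lower bounds use sparse mixture priors (Ingster, 1997) and the method of two priors (Tsybakov, 2009). Write $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $d_{\rm TV}\le d_H$. We use three further standard facts.

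**Cameron–Martin formula.** Let $h$ be piecewise linear, continuous, and zero at the initial time. Put $\langle h,g\rangle=\int\dot h\dot g$ and $Z_h=\exp(\int\dot h\,dW-\|h\|^2/2)$. Then

$$\mathbb E\Phi(W+h)=\mathbb E[Z_h\Phi(W)],\qquad \mathbb E[Z_hZ_g]=e^{\langle h,g\rangle}.\tag{1}$$

The laws of $W+h$ and $W$ satisfy $d_H^2=2(1-e^{-\|h\|^2/8})\le\|h\|^2/4$.

**Brownian oscillation.** Covering $[0,N]$ by intervals of length $2\ell$ and using the reflection principle gives

$$\mathbb P\Big(\sup_{|u-t|\le\ell}|W_u-W_t|>b\Big)\le2(N/\ell+1)e^{-b^2/(16\ell)}.\tag{2}$$

**Mecke formula** (Last & Penrose, 2017). For a Poisson process of intensity $\nu$, let $U=\sum_{\xi\ne\zeta}g(\xi,\zeta)$, where $g\ge0$ and $g(\xi,\zeta)g(\zeta,\xi)=0$. Then

$$\mathbb EU=\nu^2\!\iint g,\qquad\operatorname{Var}U=\nu^2\!\iint g^2+\nu^3\!\int\Big(\int[g(\xi,\zeta)+g(\zeta,\xi)]\,d\zeta\Big)^2d\xi.\tag{3}$$

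In all upper bounds we clip the final estimator to $[-v,v]$. An event of probability $O(n^{-2})$ then contributes $O(1/n)$ to the risk.

### A.1 Additive statistics

**Proof of Theorem 1.**

*Step 1: A prior.* Take $\ell\ge1$, $\delta=\ell^2$ and $\bar s\to\infty$, to be specified. Place $K=\lfloor N/(4\ell)\rfloor$ consecutive blocks of length $2\ell$ in $[L,N-L]$. Select each independently with probability $\rho=\bar s/K$, and put a jump $\delta$ at the midpoint of each selected block.

Let $X^\uparrow$ replace each jump by a linear rise over the left half of its block. Let $X^\downarrow$ use the right half instead. Both paths are continuous, and $X^\downarrow\le X\le X^\uparrow$. For additive $T$,

$$T(\mathcal A(X),\mathcal B(X))=T(\mathcal A(X),\mathcal B(X^\downarrow))+T(\mathcal A(X^\uparrow),\mathcal B(X))-T(\mathcal A(X^\uparrow),\mathcal B(X^\downarrow)).\tag{4}$$

*Step 2: Each pair on the right looks jump-free.* Fix the selected set $S$. Each of these pairs consists of the quotes of a continuous path, $X^\downarrow$ or $X^\uparrow$, after deleting the points in one region per selected block. That region has deterministic area $\alpha\le\delta\ell$ and a deterministic position relative to the continuous path.

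The continuous path and the surviving points therefore have density $\prod_{i\in S}Y_i$ with respect to the law of $(W,\Pi)$, where

$$Y_i=Z_{h_i}\,e^\alpha\,\mathbf 1\{\text{the region in block }i\text{ is empty}\}$$

and $h_i$ is the linear rise. Under the law of $(W,\Pi)$, the $Y_i$ are independent, with mean $1$ and second moment $e^{\delta^2/\ell+\alpha}\le e^{2\ell^3}$.

Averaging over $S$ gives the density $\prod_i(1-\rho+\rho Y_i)$. Its $\chi^2$-divergence is at most

$$\exp(\bar s^2e^{2\ell^3}/K)-1.\tag{5}$$

If (5) is at most $1/100$, each of the three pairs is within $1/20$ in total variation of the data under $J=0$.

*Step 3: The lower bounds.* Put $b=\bar s\delta/8$. By (4),

$$\mathbb P_{\rm prior}(|T|>3b)\le3\,\mathbb P_0(|T|>b)+3/20.$$

With probability tending to one, $\bar s/2\le|S|\le2\bar s$, and then $\Theta\ge4b$. So either $\mathbb P_0(|T|>b)\ge1/6$, or $|T-\Theta|\ge b$ and $|S|\le 2\bar s$ hold together with prior probability at least $7/20-o(1)$. Hence $\mathcal R^{\rm add}\ge b/6$, provided $2\bar s\le s$ and $2\bar s\delta\le v$.

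For the first claim, take $\ell=1$ and $\bar s=c_0\min\{s,v,n^{1/3}\}$ with $c_0$ small. For the second, take $\ell=(\epsilon L/2)^{1/3}$ and $\bar s=\frac12\min\{s,vL^{-2/3}\}$. The exponent in (5) is then $O(\ell n^{-\epsilon})$.

*Step 4: The upper bound.* The zero estimator has error at most $v$. For the other bound we threshold differences of local minima, the statistics used by Bibinger et al. (2026).

Now let $\ell=L^{1/3}$ and $b=8L^{2/3}$. Let $m_i$ be the lowest ask in the block $[i\ell,(i+1)\ell)\subset[0,N]$. By (2) and the Poisson void probability, two statements hold with probability $1-O(n^{-2})$: $W$ moves by at most $b$ in time $\ell$, and every block has an ask within $b$ of $X$. Then $|m_i-X_{i\ell}|\le2b$ on every jump-free block.

Put $d_i=m_{i+1}-m_i$ and $T=\sum_id_i\mathbf 1\{|d_i|>5b\}$. Call $i$ *marked* if block $i$ or $i+1$ contains a jump. At most $2s$ indices are marked, and all others have $|d_i|\le5b$. Thus $T$ is within $10sb$ of $\sum_{i\text{ marked}}d_i$.

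Over a maximal marked run $i,\dots,j$, this sum telescopes to $m_{j+1}-m_i$, and blocks $i$ and $j+1$ are jump-free. It therefore differs from the sum of the enclosed jumps by at most $4b+(j-i+1)b$. Altogether, $|T-\Theta|\le20sb$. ∎

### A.2 Upper bounds for crossing pressure

By (2), outside an event of probability at most $n^{-2}$,

$$|W_u-W_t|\le\delta\quad\text{whenever }|u-t|\le\tau.\tag{6}$$

#### A.2.1 Supporting Lemmas

**Lemma 1 (Error of the crossing count).** *Fix $W$ satisfying (6). Fix a weight $w$ with $\int|w(t,y)-w(u,y)|\,dy\le\delta$ whenever $|u-t|\le\tau$. Put $\theta_j^w=\int_{X_{t_j-}}^{X_{t_j}}w(t_j,y)\,dy$. Taking expectation over the quotes,*

$$\mathbb E\Big|\widehat\Theta_w-\sum_j\theta_j^w\Big|\le5s\delta+C\Big(\frac{\sum_j|\theta_j^w|+s\delta}{\tau^2\delta}\Big)^{1/2}.$$

*Proof.* Let $U_+$ and $U_-$ be the two sums defining $\widehat\Theta_w$. By (3),

$$\mathbb EU_\pm=\nu^2\iint_{0<u-t\le\tau}\int_\delta^{2\delta}I_\pm\,dx\,dt\,du,$$

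where

$$I_+=\int w(t,y)\mathbf 1\{X_t<y\le X_u-x\}\,dy,\qquad I_-=\int w(t,y)\mathbf 1\{X_u+x<y\le X_t\}\,dy.$$

Suppose $(t,u]$ contains $k$ jumps. If $k=0$, both integrals vanish by (6). In general at most one is nonzero, and $I_+-I_-$ is within $2\delta$ of $\int_{X_t}^{X_u}w(t,y)\,dy$.

Split this oriented integral at the values $X_{t_j-}$ and $X_{t_j}$. Each of the $k+1$ continuous pieces has absolute value at most $\delta$. Each jump piece is within $\delta$ of $\theta_j^w$. So, for every $k\ge0$,

$$\Big|I_+-I_--\sum_{t<t_j\le u}\theta_j^w\Big|\le5k\delta.$$

For each $j$, the pairs with $t<t_j\le u\le t+\tau$ have area $\tau^2/2$. Hence the bias is at most $5s\delta$, and

$$\mathbb E(U_++U_-)\le\tfrac12\nu^2\tau^2\delta\Big(\sum_j|\theta_j^w|+5s\delta\Big).$$

For either type of crossing, the possible partners of a point occupy area at most $2\tau\delta$. Thus (3) gives $\operatorname{Var}U_\pm\le(1+4\tau\delta)\mathbb EU_\pm$, and the claim follows. ∎

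**Lemma 2 (Accuracy of the pilot).** *Let $s_i$ be the number of jumps in $[i,i+1)$. There is an event $\Omega_1$, determined by $(W,\Pi_1)$ and of probability at least $1-n^{-2}$, on which:*

1. *$W$ moves by at most $L/2$ in unit time.*
2. *$\int_i^{i+1}|X-\widetilde X|\le21(1+s_i)L$ for all $i$.*
3. *$|X-\widetilde X|\le22L$ on $[i,i+1)$ whenever $s_i=0$.*

*Proof.* By (2), the first statement and $\sup|W|\le n/2$ hold with probability $1-O(n^{-3})$. Condition on such a $W$. A function $g$ fits with probability

$$\exp\Big(-\tfrac12\int_i^{i+1}(|X-g|-L)_+\Big).$$

Obtain $J^\sharp$ by rounding the jump times up to $n^{-4}\mathbb Z$. Then $g_i=\lfloor W_i+J^\sharp\rfloor$ belongs to $\mathcal G_{s_i}$, and

$$\sum_i\int_i^{i+1}(|X-g_i|-L)_+\le\int|J-J^\sharp|\le vn^{-4}\le n^{-3}.$$

So all the $g_i$ fit with probability at least $1-n^{-3}$.

Next, $|\mathcal G_m|\le n^{6(m+1)}$. The probability that, for some $i$ and $m$, a fitting $g\in\mathcal G_m$ has $\int(|X-g|-L)_+>20(m+1)L$ is at most $N\sum_{m\ge0}n^{-4(m+1)}\le n^{-3}$.

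Off these exceptional events, minimality gives $\widetilde X\in\mathcal G_{s_i}$, which proves the second statement. If $s_i=0$, then $\widetilde X$ is constant on the interval, so the first two statements imply the third. ∎

#### A.2.2 Main Upper Bounds

**Proof of the upper bound in Theorem 2.** If $r_*=v$, use the zero estimator. Otherwise take $w\equiv1$ and $\delta=(vL^2/s^2)^{1/7}\in[1/n,1]$. Then $s\delta=r_*\le v$, and Lemma 1 bounds the risk by

$$C\big(s\delta+\sqrt{vL^2/\delta^5}\big)=2Cr_*.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Take $\delta=(L^3/s)^{1/7}$.

*Step 1: Inside the tube.* The weight of Section 3 satisfies $\int w(t,y)\,dy\le4M$. For $|u-t|\le\tau$ it also satisfies

$$\int|w(t,y)-w(u,y)|\,dy\le8M\tau=\delta^2\le\delta.$$

Apply Lemma 1 conditionally on $(W,\Pi_1)$. Since $|\theta_j^w|\le4M$, the expected error in estimating $\sum_j\theta_j^w$, on the event (6), is at most

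$$C\big(s\delta+\sqrt{sL^3/\delta^5}\big)=2Cs^{6/7}L^{3/7}.$$

*Step 2: Outside the tube.* Let $\mathcal F_t$ be generated by the unlabelled processes $\Pi_1,\Pi_2$ and by $W$ up to time $t$. Then $W$ is a Brownian motion for this filtration, and $c_k$ is $\mathcal F_{k-1}$-measurable.

Apply Itô's formula to $\psi_k(t)\Psi(X_t-c_k)$ on $[k-1,k+1]$, where it vanishes at both ends, and sum over $k$. Since $\sum_k\psi_k(t_j)=1$, we obtain

$$\Theta-\sum_j\theta_j^w=\int f(t,X_t)\,dt-\mathcal M,\qquad \mathcal M=\int\sum_k\psi_k(t)\phi(X_t-c_k)\,dW_t.$$

Call $i$ *quiet* if $[i-2,i+2)$ contains no jump. At most $4s$ indices are not quiet. For quiet $i$, $t\in[i,i+1)$ and $k\in\{i,i+1\}$, Lemma 2 gives, on $\Omega_1$,

$$|X_t-c_k|\le24L,\qquad|\widetilde X_t-c_k|\le46L<M.$$

At these times the integrand of $\mathcal M$ vanishes, and so does $\partial_yf(t,y)$ for $y$ between $X_t$ and $\widetilde X_t$. The Itô isometry gives $\mathbb E\mathcal M^2\le4s+N\mathbb P(\Omega_1^c)\le4s+1$.

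Given $(W,\Pi_1)$, the statistic $\widehat I$ has mean $\int f(t,X_t)\,dt$. Since $|\partial_yf|\le3$, its conditional variance on $\Omega_1$ is at most

$$18\sum_{i\text{ not quiet}}\int_i^{i+1}|X-\widetilde X|\le CsL.$$

Step 2 therefore adds an error $O(\sqrt{sL})$, which is absorbed by the bound of Step 1. ∎

### A.3 Lower bounds for arbitrary statistics

We first study one block $[-1,1]$, with $W_{-1}=0$. Let $O(x)$ consist of the asks and bids of the path $x$ on this block, together with its endpoint $x_1$. Put $H=\mathbf 1_{[0,1]}$, let $\mathsf P_\theta$ be the law of $O(W+\theta H)$, and define the masking law

$$\mathsf Q=\frac13\int_0^3\mathsf P_\theta\,d\theta.$$

In this subsection, $\delta$ and $\tau$ are free parameters with $0<\delta\le1$ and $0<\tau\le\delta/2$.

#### A.3.1 Supporting Lemmas

The next lemma is the main step. It shows that evidence for a small jump can be explained either by a Brownian move or by a larger jump.

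**Lemma 3 (Masking inequality).** *For every measurable $F$ with values in $[0,1]$,*

$$\mathsf P_\delta F\le2\mathsf P_0F+C\delta e^{\delta^2/(2\tau)}(\mathsf P_0F^2)^{1/2}+C(\delta^3\tau^2)^{1/2}(\mathsf QF^2)^{1/2}+C\delta^3\tau^2.$$

*Proof.* Write $X=W+\delta H$. For $0<r\le1$, put

$$\lambda_r^-(t)=(1+t/r)_+\mathbf 1\{t<0\},\qquad\lambda_r^+(t)=(1-t/r)_+\mathbf 1\{t\ge0\}.$$

Both $X+\delta\lambda_r^-$ and $X-\delta\lambda_r^+$ are continuous, of the form $W+h$ with $\|h\|^2=\delta^2/r$. They give the same observation as $X$ if, respectively, the region

$$\Delta_r^-=\{X_t<y\le X_t+\delta\lambda_r^-(t)\}\quad\text{or}\quad\Delta_r^+=\{X_t-\delta\lambda_r^+(t)<y\le X_t\}$$

contains no point of $\Pi$. These regions are disjoint, each of area $\delta r/2$. Let $E_r$ be the event that both are occupied. Then $E_\tau\subset E_1$, and for every path $W$,

$$\mathbb P(E_r\mid W)\le\delta^2r^2/4.$$

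*Step 1: Off $E_\tau$, remove the jump.* On $E_1^c$, one of the two continuous paths with $r=1$ gives the observation $O(X)$. By (1) and Cauchy–Schwarz,

$$\mathbb E[F(O(X));E_1^c]\le2\mathsf P_0F+2(e^{\delta^2}-1)^{1/2}(\mathsf P_0F^2)^{1/2}.$$

On $E_1\setminus E_\tau$, use the two paths with $r=\tau$. Each contributes at most

$$\mathbb E\big[Z_h\mathbf 1_{E_1}(W-h,\Pi)F(O(W))\big]\le\tfrac\delta2e^{\delta^2/(2\tau)}(\mathsf P_0F^2)^{1/2}.$$

This gives the first two terms of the lemma.

*Step 2: On $E_\tau$, find room to enlarge the jump.* The regions

$$V_r=\{X_t-\sqrt r\,\lambda_r^-(t)<y\le X_t+\sqrt r\,\lambda_r^+(t)\}$$

have area $r^{3/2}$ and are disjoint from $\Delta_\tau^\pm$. Let $r$ range over the powers of two in $[2\tau,1]$. Let $D_r$ be the event that $E_\tau$ holds and $r$ is the largest such value with $V_r$ empty. For $r<1$, this requires $V_{2r}$ to be occupied. Hence, for every $r$ in the range and every path $W$,

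$$\mathbb P(D_r\mid W)\le\delta^2\tau^2r^{3/2}.\tag{7}$$

The part of $E_\tau$ on which no $V_r$ is empty has probability at most $\frac14\delta^2\tau^2(4\tau)^{3/2}\le2\delta^3\tau^2$. This gives the last term of the lemma.

*Step 3: Average over enlargements.* On $D_r$, for all $a,b\in[0,\sqrt r]$, the path $X-a\lambda_r^-+b\lambda_r^+$ gives the observation $O(X)$. This path equals $W+h+\theta H$, where

$$\theta=\delta+a+b,\qquad h=-a\lambda_r^-+b\lambda_r^+-(a+b)H.$$

The function $h$ is continuous, with $\|h\|^2=(a^2+b^2)/r\le2$.

Average over $(a,b)$, apply (1), and change variables to $(a,\theta)$. Writing $h_a$ for $h$ at fixed $\theta$, we get

$$\mathbb E[F(O(X));D_r]=\frac1r\int_\delta^{\delta+2\sqrt r}\mathbb E\big[F(O(W+\theta H))\,G_\theta\big]\,d\theta,\tag{8}$$

$$G_\theta=\int Z_{h_a}\mathbf 1_{D_r}(W-h_a,\Pi)\,da,$$

where $a$ ranges over a subinterval of $[0,\sqrt r]$.

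*Step 4: The second moment of $G_\theta$.* At fixed $\theta$,

$$h_a-h_{a'}=-(a-a')(\lambda_r^-+\lambda_r^+).$$

Since $r\ge2\tau$, this has absolute value at least $|a-a'|/2$ on $[-\tau,\tau]$. The regions $\Delta_\tau^\pm$ have vertical width at most $\delta$. So if $|a-a'|\ge2\delta$, the four such regions belonging to $W-h_a$ and $W-h_{a'}$ are disjoint. Given $W$, both indicators then equal one with probability at most $(\delta\tau/2)^4$.

For $|a-a'|<2\delta$, use (7). Since $\mathbb E[Z_{h_a}Z_{h_{a'}}]\le e^2$ and $\delta\tau^2\le r$,

$$\mathbb EG_\theta^2\le e^2\big(4\delta\sqrt r\cdot\delta^2\tau^2r^{3/2}+r\delta^4\tau^4\big)\le C\delta^3\tau^2r^2.$$

The range of $\theta$ in (8) lies in $[0,3]$ and has length $2\sqrt r$. Cauchy–Schwarz now gives

$$\mathbb E[F(O(X));D_r]\le Cr^{1/4}(\delta^3\tau^2)^{1/2}(\mathsf QF^2)^{1/2}.$$

Summing over dyadic $r\le1$ gives the third term. ∎

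**Lemma 4 (A small jump is nearly invisible).** $d_H^2(\mathsf P_\delta,\mathsf P_0)\le C\delta^2\log(e/\delta)$.

*Proof.* Put $R=1+4\log(e/\delta)$ and consider the points of $\Pi$ with $|y|\le R$. Let $t_-$ be the last of their times before $0$, and $t_+$ the first after $0$. Use $-1$ and $1$ when there is none. Let $h$ rise linearly from $0$ to $\delta$ on $[t_-,t_+]$ and be constant elsewhere.

If $\sup|W|<R-1$, then $O(W+\delta H)=O(W+h)$. This condition fails with probability at most $2e^{-(R-1)^2/4}\le2\delta^2$.

Conditioning on $\Pi$, the squared Hellinger distance between the laws of $O(W+h)$ and $O(W)$ is at most $\frac14\delta^2\,\mathbb E(t_+-t_-)^{-1}$. The gap $t_+-t_-$ stochastically dominates $\min\{1,\Gamma\}$, where $\Gamma$ is a sum of two independent exponentials of rate $2R$. Hence $\mathbb E(t_+-t_-)^{-1}\le1+2R$. Conclude by the triangle inequality and $d_H^2\le2d_{\rm TV}$. ∎

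**Lemma 5 (Small jumps among masking jumps).** *For $0<\kappa\le\rho\le1/4$, let*

$$\mu_0=(1-\kappa)\mathsf P_0+\kappa\mathsf Q,\qquad\mu_1=(1-\kappa-\rho)\mathsf P_0+\kappa\mathsf Q+\rho\mathsf P_\delta.$$

*Then*

$$d_H^2(\mu_0,\mu_1)\le C\rho^2\Big[\delta^2\big(e^{\delta^2/\tau}+\log(e/\delta)\big)+\frac{\delta^3\tau^2}\kappa\Big].$$

*Proof.* Let $q_0,q_\delta,q$ be densities of $\mathsf P_0,\mathsf P_\delta,\mathsf Q$ with respect to a common measure. The density of $\mu_0+\mu_1$ is at least $g=q_0+\kappa q+\rho q_\delta$. Therefore

$$d_H^2(\mu_0,\mu_1)\le\rho^2\int\frac{(q_\delta-q_0)^2}{g}.$$

On $\{q_\delta\le4q_0\}$, the integrand is at most $9(\sqrt{q_\delta}-\sqrt{q_0})^2$, and Lemma 4 applies.

The remaining set contributes at most $\rho I$, where

$$F=\frac{\rho q_\delta}{g}\mathbf 1\{q_\delta>4q_0\},\qquad I=\mathsf P_\delta F.$$

Directly from the definition, $0\le F\le1$ and

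$$\mathsf P_0F\le I/4,\qquad\mathsf P_0F^2\le\rho I,\qquad\mathsf QF^2\le\rho I/\kappa.$$

Lemma 3 gives

$$I/2\le C\sqrt I\,\big(\rho\delta^2e^{\delta^2/\tau}+\rho\delta^3\tau^2/\kappa\big)^{1/2}+C\delta^3\tau^2.$$

Since $\kappa\le\rho$, it follows that $I\le C\rho(\delta^2e^{\delta^2/\tau}+\delta^3\tau^2/\kappa)$. ∎

#### A.3.2 Main Lower Bounds

**Proof of the lower bound in Theorem 2.** If $(s^5vL^2)^{1/7}>v$, reduce $s$ to $(v^6/L^2)^{1/5}$. This is at least $v$ and leaves $r_*$ unchanged. We may thus assume $r_*=(s^5vL^2)^{1/7}\le v$. Then $r_*\ge v^{6/7}$ and $s\le r_*^{6/5}\le n^{2/5}$.

*Step 1: Two priors.* Take $K=\lfloor N/4\rfloor$ consecutive blocks of length $2$, starting at time $L$. For a small constant $c_0\le1$, set

$$\delta=\frac{c_0r_*}s,\qquad\tau=\frac{\delta^2}{\epsilon L},\qquad\rho=\frac s{4K},\qquad\kappa=\frac v{16K}.$$

The conditions of Lemma 5 hold for large $n$.

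Under prior 0, each block independently receives, with probability $\kappa$, a jump at its midpoint whose size is uniform on $[0,3]$. Under prior 1, it receives such a jump with probability $\kappa$, a jump $\delta$ with probability $\rho$, and otherwise none. Under both priors, add a deterministic jump $-(\frac32K\kappa+s\delta/8)$ at time $L$.

The means of $\Theta$ under the two priors are $-s\delta/8$ and $+s\delta/8$. Its variance is at most $v+s\delta^2=o(r_*^2)$. The total absolute jump size obeys the same variance bound and has mean at most $9v/16$. The number of random jumps is binomial with mean at most $5s/16$.

By Chebyshev's inequality, with probability tending to one, $J\in\mathcal J(s,v)$, $|\Theta|\ge c_0r_*/16$, and $\Theta$ has the sign of its mean.

*Step 2: The priors cannot be distinguished.* Reveal $X$ at all block endpoints. Within each block, subtract the value at the left endpoint from all prices. By translation invariance of $\Pi$, this gives $K$ independent observations with law $\mu_0$ or $\mu_1$. The original data can be rebuilt from these and from independent randomness whose law is the same under both priors.

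By Lemma 5, the squared Hellinger distance between the two laws of the data is at most

$$C\Big[\frac{s^2\delta^2}N(n^\epsilon+L)+\frac{s^2\delta^3\tau^2}v\Big]\le C\Big[n^{-2\epsilon}(n^\epsilon+L)+\frac{c_0^7}{\epsilon^2}\Big].$$

For small $c_0$ and large $n$, this is at most $1/16$. Every test between the priors then has average error at least $3/8$. With Step 1, this proves the claim about signs. Applying it to the sign of an estimator gives $\mathcal R(s,v)\ge cr_*$. ∎

**Proof of the lower bound in Theorem 3.** We have $\mathcal J(s,s)\subset\mathcal J(s,v)$ and $s^{6/7}L^{2/7}\le\min\{s,n^{1/3-\epsilon/2}\}$. Apply Theorem 2 with $v=s$ and with $\epsilon/2$ in place of $\epsilon$. ∎

### A.4 Prediction error under tilting

**Proof of Corollary 1.** Theorem 1 of Chauhan & Xu, applied with base vector $p_b$, gives $d_{\rm TV}(p_a,p_b)\le\tanh(|a-b|/2)$. Plugging in the estimator of Theorem 2 proves the upper bound.

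For the lower bound, $a\mapsto p_a(+1)$ is increasing. On $[-1,1]$ its derivative is at least $p_a(+1)p_a(-1)\ge\rho_0^2e^{-2}$. Given a forecast $\widehat p$, guess that $\Theta$ is positive exactly when $\widehat p(+1)>p(+1)$. Whenever this guess is wrong,

$$d_{\rm TV}(\widehat p,p_{\eta\Theta})\ge\rho_0^2e^{-2}\min\{1,\eta|\Theta|\}.$$

The statement about signs in Theorem 2 completes the proof. ∎
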